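# Minimax Limits of Edge Counting for Order Selection in Graphical Granger Models

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptively thresholded lasso selects the order of a vector autoregression by counting the edges estimated at each lag. We ask how weak these edges may be when they are numerous. We consider $n$ replicates of a Gaussian autoregression on $p$ genes, started at rest and observed at a fixed number $T\ge3$ of time points. Variances are bounded, a restricted eigenvalue condition holds, each gene has at most $s\ge 4$ parents, and out-degrees are unrestricted. Each active lag has at least $m\le ps/128$ edges of size at least $a$. For $s\le p^{1/3-\eta}$, with $\eta>0$ fixed, and $n\gtrsim s\log p$, the minimax threshold for order selection is $a^2\asymp (s\log p/n)\min(1,p/m)$, and edge counting attains it. For $n\gtrsim p$, $m\ge p$ and $s\le p^{1-\eta}$, the threshold for $nma^2/p$ is, up to factors $p^{o(1)}$, equal to $\min(s,\sqrt{p/s})$ if $T=3$ and to $\min(s,\sqrt p)$ if $T\ge4$. The lower bounds use networks in which feed-forward loops hide an entire lag.

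**Keywords** Regulatory networks · graphical Granger causality · order selection · thresholded lasso · minimax lower bounds

## 1 Introduction

A regulator may act on its targets after a delay, so a vector autoregressive (VAR) model for time course gene expression data needs an order, and this order is rarely known. Information criteria address the problem when the number of genes is fixed; see Hellstern and Shojaie (2025) for a recent proposal. In high dimensions, the truncating lasso of Shojaie and Michailidis (2010) assumes that edges become rarer as the lag grows, and Nicholson et al (2020) use hierarchical penalties.

Shojaie et al (2012), henceforth SBM, assume instead that a lag with any edges has many. They threshold the lasso estimate, following Zhou (2010), and report the last lag at which enough edges remain. With $n$ replicates, $p$ genes and at most $s$ parents per gene, their guarantee assumes a restricted eigenvalue (RE) condition, nonzero coefficients at least of order $\sqrt{s\log p/n}$, and edge counts of order $ps$ at active lags.

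One might expect far less signal to suffice. A dense lag leaves evidence in many equations, and pooling this evidence should reveal the lag well before any single edge is visible. In this study, we determine how much can be gained under the RE condition, for a fixed number $T$ of time points. Suppose that each active lag has $m\le ps/128$ edges of size at least $a$, and that $n\gtrsim s\log p$. If $4\le s\le p^{1/3-\eta}$, then the order can be selected when

$$a^2\gtrsim\frac{s\log p}{n}\min\Big(1,\frac pm\Big),$$

and no procedure improves on this by more than a constant factor. At the density considered by SBM, the signal requirement can thus be lowered by a factor $\sqrt s$ and no further. For $n\gtrsim p$, $m\ge p$ and $s\le p^{1-\eta}$, we also locate the point at which pooling improves the exponent. It is $s=p^{1/3}$ for $T=3$, and $s=p^{1/2}$ for $T\ge4$.

Minimax bounds are known for estimating sparse transition matrices (Wang and Tsay (2023)), but we know of none for order selection that depend on the number of edges per lag. The work closest to our argument concerns one linear functional of one sparse vector: Collier et al (2017), Cai and Guo (2017) and Xie and Huang (2026). In particular, Cai and Guo show that the sum of $s$ regression coefficients cannot be located more accurately than $s\sqrt{\log p/n}$ when $s\le p^{1/2-\eta}$. We build on this idea and on the second moment method for sparse priors (Ingster et al (2010)).

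These bounds do not suffice here. Their priors leave a $\chi^2$ divergence of at least order $s^2/p$ in one equation, whereas hiding a dense lag requires $o(1/p)$ in each of order $p$ equations. Moreover, the design is generated by the network itself and must satisfy the RE condition. Our constructions meet both requirements.

Section 2 gives the model and the guarantee for edge counting. Section 3 proves the main lower bound, Section 4 studies the phase transitions, and Section 5 discusses the scope of the results.

## 2 Order Selection from Time Course Gene Expression Data

### 2.1 Graphical Granger Models with Dense Lags

We observe $n$ independent copies of $X^1,\dots,X^T\in\mathbb R^p$, where

$$X^t=\sum_{l=1}^{T-1}A_lX^{t-l}+\varepsilon^t,\qquad t=1,\dots,T. \tag{1}$$

The $\varepsilon^t$ are independent $N(0,I_p)$, and $X^t=\varepsilon^t=0$ for $t\le0$. Write $A=[A_1,\dots,A_{T-1}]$, and let $d(A)$ be the largest $l$ with $A_l\ne0$. Let $\mathcal X$ be the $n\times p(T-1)$ matrix of observations of $(X^{T-1},\dots,X^1)$, and let $\Sigma$ be the covariance of its rows. Unmarked norms are Euclidean or spectral.

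Fix $K\ge2$. The class $\Theta(s,m,a)$ consists of all $A\ne0$ with the following properties.

- **(A1)** Each row of $A$ has at most $s$ nonzero entries.
- **(A2)** All variances $\operatorname{Var}X_i^t$ are at most $K^2$. Moreover, $\nu^\top\Sigma\nu\ge\|\nu_J\|^2/K^2$ whenever $|J|\le s$ and $\|\nu_{J^c}\|_1\le3\|\nu_J\|_1$.
- **(A3)** Each nonzero $A_l$ has at least $m$ entries of absolute value at least $a$.

Condition (A2) is the population form of the RE condition of Bickel et al (2009), which SBM use. Condition (A3) is their density assumption, except that additional weaker edges are allowed. Define the minimax risk and the normalized signal by

$$R=\inf_{\hat d}\ \sup_{A\in\Theta(s,m,a)}\mathbb P_A\big(\hat d\ne d(A)\big),\qquad \Delta=na^2\max(1,m/p).$$

Throughout, $T\ge3$, $K$ and $\eta\in(0,1)$ are fixed, $p\to\infty$, and

$$4\le s\le p^{1-\eta},\qquad n\ge C_0\,s\log p,\qquad 1\le m\le ps/128, \tag{2}$$

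with $C_0$ sufficiently large. Constants depend only on $T$, $K$ and $\eta$. An estimator is *consistent* if its maximal error probability over $\Theta(s,m,a)$ tends to zero.

### 2.2 Order Selection by Counting Edges

Let $\tilde A$ be the lasso estimate, whose $i$th row minimizes $n^{-1}\|\mathcal X_i^T-\mathcal X\theta\|^2+\lambda\|\theta\|_1$, where $\mathcal X_i^T$ holds the observations of $X_i^T$. The order estimate of SBM is the largest $l$ such that $\tilde A_l$ has at least $p^2\beta/(T-1)$ entries of absolute value at least $\tau$. (Their procedure also raises the threshold at lags with too few nonzero entries, which does not affect this estimate.) The following guarantee is a routine consequence of the $\ell_2$ bound for the lasso.

**Theorem 1 (Edge counting)** *Assume (2), and take $\lambda=16K\sqrt{\log p/n}$, $\tau=a/2$ and $p^2\beta/(T-1)=m/2$. There is a constant $C$ such that the resulting order estimate is consistent if $\Delta\ge Cs\log p$.*

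*Proof* Suppose that $\nu$ satisfies the cone constraint in (A2) for some $J$. It then does so for the set $J$ of its $s$ largest coordinates. For this set, $\|\nu_{J^c}\|^2\le\|\nu_{J^c}\|_1\|\nu_J\|_1/s\le3\|\nu_J\|^2$. Hence

$$\|\nu\|_1\le4\sqrt s\,\|\nu\|,\qquad \|\Sigma^{1/2}\nu\|\ge\|\nu\|/(2K). \tag{3}$$

By Theorem 1 of Raskutti et al (2010), with probability at least $1-c'e^{-cn}$, all $\nu$ satisfy

$$n^{-1/2}\|\mathcal X\nu\|\ge\tfrac14\|\Sigma^{1/2}\nu\|-9K\sqrt{\log(pT)/n}\;\|\nu\|_1 .$$

By (2) and (3), the right side is at least $\|\nu\|/(16K)$ on the cone.

With probability tending to one, all columns of $\mathcal X$ have squared norm at most $2K^2n$. A Gaussian union bound then gives $\|\mathcal X^\top\varepsilon_i^T\|_\infty\le n\lambda/4$ for all $i$, where $\varepsilon_i^T$ collects the $n$ replicates. Let $\nu$ be the error of a row of $\tilde A$, and $J$ the support of the true row. Comparing objective values gives

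$$n^{-1}\|\mathcal X\nu\|^2\le\tfrac\lambda2\big(3\|\nu_J\|_1-\|\nu_{J^c}\|_1\big).$$

So $\nu$ lies in the cone and $\|\nu\|\le384K^2\lambda\sqrt s$.

The number of entries of this row with error at least $a/2$ is at most $4\|\nu\|^2/a^2$, which is less than $\frac12\max(1,m/p)$ for large $C$. If $m\le p$, there are no such entries. Otherwise, there are fewer than $m/2$ in all rows together. Thus an inactive lag retains fewer than $m/2$ edges, and an active lag retains more. □

## 3 Lower Bounds from Feed-Forward Loops

### 3.1 An Illustrative Example

Suppose that a hub gene regulates two large pools of mediators, with weight $\gamma$ at lag one. A target gene receives $k$ random mediators from each pool, with weight $b$ in one pool and $\pm b$ in the other. If the signs differ, the indirect effects of the hub cancel. If they agree, we cancel them by a direct edge of weight $-2kb\gamma$ at lag two. This closes incoherent feed-forward loops, in the terminology of Mangan and Alon (2003).

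The two networks have orders one and two, yet in both the target is independent of the hub. After a random global sign change, each pool on its own looks the same under both networks. Only the relative sign of two hidden sparse vectors carries information, and this squares the divergence. The RE condition permits $\gamma\asymp s^{-1/2}$. With $k\asymp s$ and $b\asymp\sqrt{\log p/n}$, the hidden edge has size $\sqrt{s\log p/n}$.

This example works up to $s\approx p^{1/4}$. To reach $p^{1/3}$, we will also hide which of nearly $s$ hubs is involved.

### 3.2 Preliminary Results

Both constructions have the following layout. Let $r\ge1$ be the smallest power of two with $r\ge16m/p$, and put $M=\lfloor p/8\rfloor$ and $D=\lceil2\log_2p\rceil$. Then

$$r\le s/4,\qquad Mr\ge m,\qquad a^2\le32\Delta/(nr). \tag{4}$$

There are $M$ *targets*, at most $s$ *hubs* without parents, and $D$ pairs of *pools*, which contain at most $p/2$ genes in total.

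A separate *filler* ensures (A3) at lags $1,\dots,d_0$, where $d_0\in\{1,2\}$. Let $\mathsf H_r$ be an orthogonal matrix with entries $\pm r^{-1/2}$. Take $\lfloor p/(8r)\rfloor$ pairs of groups of $r$ genes, and let the first group of each pair act on the second through $\mathsf H_r/100$ at each of these lags. This gives at least $m$ edges per lag. By (2) and (4), they have size at least $a$ whenever $\Delta\le cs\log p$ with $c$ small. All remaining genes are isolated.

Each target independently draws a uniform pair $g\le D$, a uniform sign $\zeta$, and vectors $w_1,w_2$ supported on the two pools of that pair. Its weight vector is

$$w=\zeta(w_1-w_2)\ \text{ under }\mathrm H_-,\qquad w=\zeta(w_1+w_2)\ \text{ under }\mathrm H_+ . \tag{5}$$

We will show that, with probability tending to one, the network lies in $\Theta(s,m,a)$ and has order $d_0$ under $\mathrm H_-$ and $d_0+1$ under $\mathrm H_+$. If, in addition, the two laws of the data are at total variation distance $o(1)$, then $\liminf R\ge1/2$ by Le Cam's two-prior bound.

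For a matrix $B$, let $\|B\|_{(s)}$ be the largest spectral norm of a submatrix formed by at most $s$ rows.

**Lemma 1** *Suppose that $X^t=\varepsilon^t+\Psi_1\varepsilon^{t-1}+\Psi_2\varepsilon^{t-2}$ and that the rows of $[\Psi_1,\Psi_2]$ have norm at most one. If some orthogonal projection $\Pi$ satisfies $\|\Pi\|_{(s)}+\sum_l\|\Psi_l(I-\Pi)\|_{(s)}\le1/10$, then (A2) holds.*

*Proof* All variances are at most 2. Stack the past observations as $(I+\Psi)\varepsilon$, let $\Pi$ act at each time point, and put $B=\Pi-\Psi(I-\Pi)$. Each block diagonal of $B$ repeats one matrix in disjoint rows and columns, so $\|B\|_{(s)}\le1/10$. Moreover,

$$\|\Sigma^{1/2}\nu\|\ge\|(I-\Pi)(I+\Psi)^\top\nu\|=\|\nu-B^\top\nu\|.$$

Splitting $\nu$ into blocks of $s$ coordinates in decreasing order of magnitude gives $\|B^\top\nu\|\le\|B\|_{(s)}(\|\nu\|+\|\nu\|_1/\sqrt s)$. On the cone, this is at most $\|\nu\|/2$. □

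Write $h^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. Total variation is at most $h$, and $h^2$ is subadditive over independent coordinates.

**Lemma 2** *Let $L_{\pm,g}$, $g\le D$, be densities with respect to a probability measure $Q$, and let $L_\pm=D^{-1}\sum_gL_{\pm,g}$. Then*

$$h^2(L_+,L_-)\le2D\max_g\mathbb E_Q(L_{+,g}-L_{-,g})^2+Q\big(\max_gL_{-,g}<1/2\big).$$

*Proof* If $\max(L_+,L_-)\ge1/(2D)$, then $(\sqrt{L_+}-\sqrt{L_-})^2\le2D(L_+-L_-)^2$. Otherwise, the left side is at most one and every $L_{-,g}$ is below $1/2$. Integrate and apply Jensen's inequality. □

We take $L_{\pm,g}$ to be the density for one target that has drawn pair $g$. Suppose that the densities $\ell_w$ for fixed weights satisfy $\mathbb E_Q\ell_w\ell_{w'}=f(w\cdot w')$. By (5), $L_{+,g}-L_{-,g}$ is the average of $\frac12\sum_{\zeta_1,\zeta_2=\pm1}\zeta_1\zeta_2\,\ell_{\zeta_1w_1+\zeta_2w_2}$. With primes denoting an independent draw from the same pair, we obtain

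$$\mathbb E_Q(L_{+,g}-L_{-,g})^2=\mathbb E\,\Phi(w_1\cdot w_1',\,w_2\cdot w_2'),\qquad \Phi(u_1,u_2)=\sum_{\zeta_1,\zeta_2=\pm1}\zeta_1\zeta_2f(\zeta_1u_1+\zeta_2u_2). \tag{6}$$

### 3.3 Optimality of Edge Counting

**Theorem 2 (Lower bound)** *Assume (2). There is a constant $c>0$ such that $\liminf R\ge1/2$ if*

$$\Delta\le c\,s\log\Big(1+\sqrt{p^{1-\eta}/s^3}\Big).$$

*In particular, for $s\le p^{1/3-\eta}$, this holds whenever $\Delta\le c\eta\,s\log p$, and Theorem 1 is optimal up to a constant.*

*Proof* Take $d_0=1$ and pools of size $N=\lfloor p/(4D)\rfloor$. Put $n'=n(T-1)$ and

$$k=\lfloor s/4\rfloor,\qquad q=\max\Big(1,\Big\lfloor\frac{k}{32\log p}\Big\rfloor\Big),\qquad \pi=p^{-\eta/3}.$$

Define $b$ and $\rho$ by $4n'b^2=\log(1+\sqrt{p^{1-\eta}/s^3})$ and $\rho=b\sqrt{k/8}$. Note that $\rho^2\le1/C_0$.

*Step 1: edges from hubs to pools.* Let $\Gamma$ be a $2DN\times q$ matrix, with one row per pool gene. Its entries are independent, equal to $\pm1$ with probability $\pi/2$ each, and zero otherwise. With $\sigma^2=1/\log(1+1/\pi)$, we have $\pi\le\sigma^{2j}j!\le\sigma^{2j}(2j-1)!!$ for all $j\ge1$. Comparing power series gives $\mathbb Ee^{t\Gamma_{11}}\le e^{\sigma^2t^2/2}$. A union bound over sets of rows and $1/4$-nets yields

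$$\mathbb P\big(\|\Gamma\|_{(s)}>4\sigma\sqrt{s\log p}\big)\le(81p)^sp^{-2s}\to0 .$$

Thus $\|\Gamma\|_{(s)}\le7\sqrt{s/\eta}$ with probability tending to one. By Chernoff's bound, with probability tending to one every column also has at least $\pi N/2\ge k$ nonzero entries in every pool. Fix a zero pattern that has the latter property, and for which the norm bound has conditional probability tending to one. From now on, only the signs in $\Gamma$ are random.

Take $r\lceil q/r\rceil\le s/2$ hubs. Let $U$ consist of the first $q$ columns of the block diagonal matrix with blocks $\mathsf H_r$, and put $\gamma=\sqrt{\eta/s}/700$. With subscripts $H$ for hubs and $P$ for pools, define the pools and each target $i$ by

$$X_P^t=\gamma\Gamma U^\top X_H^{t-1}+\varepsilon_P^t,\qquad X_i^t=w_i^\top X_P^{t-1}-\gamma w_i^\top\Gamma U^\top X_H^{t-2}+\varepsilon_i^t .$$

Then $X_i^t=w_i^\top\varepsilon_P^{t-1}+\varepsilon_i^t$.

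*Step 2: exact cancellation.* Let $S$ be a set of $k$ genes in one pool at which column $j$ of $\Gamma$ is nonzero, and let $\xi\in\{\pm1\}^S$ be that column restricted to $S$. Define $x(S,j)$ as the vector of least norm that is supported on $S$ and satisfies

$$\|x\|_\infty\le1,\qquad \Gamma^\top x=(k/4)e_j . \tag{7}$$

If there is no such vector, put $x(S,j)=\xi/4$. In both cases $\xi\cdot x=k/4$, so $k/16\le\|x\|^2\le k$. Changing the sign of column $j$ within this pool negates $x(S,j)$, and leaves $x(S',j')$ unchanged for $j'\ne j$.

We claim that (7) is feasible with probability at least $1-p^{-6}$. For $q=1$, the least-norm solution is $\xi/4$. For $q\ge2$, let $\mathcal V$ be the span of the other columns restricted to $S$. It is independent of $\xi$, and duality gives

$$\max\{\xi\cdot x:\ x\perp\mathcal V,\ \|x\|_\infty\le1\}=\min_{v\in\mathcal V}\|\xi-v\|_1 .$$

If (7) is infeasible, this value is below $k/4$. Then $\xi$ differs in fewer than $k/4$ places from the sign pattern of some $v\in\mathcal V$, where zeros count as negative. These patterns form a class of VC dimension at most $q-1$, so by Sauer's lemma there are at most $(k+1)^{q-1}\le p^q$ of them. Hoeffding's inequality bounds the failure probability by $p^qe^{-k/8}\le e^{-3k/32}\le p^{-6}$.

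A target that has drawn pair $g$ now draws a uniform $j\le q$. In each of the two pools, it independently draws a uniform $k$-subset $S_\iota$ of the support of column $j$. With $x_\iota=x(S_\iota,j)$, it uses (5) with

$$w_\iota=\rho\,x_\iota\big/\sqrt{\|x_1\|^2+\|x_2\|^2},\qquad\iota=1,2 .$$

Thus $\|w\|=\rho$ and $\|w\|_\infty\le b$, and (A1) holds.

With probability tending to one, (7) is feasible for all targets. On this event, $A_2=0$ under $\mathrm H_-$. Under $\mathrm H_+$, each target row of $A_2$ is a multiple of a column of $U$, and has $r$ entries of size at least $\gamma bk/(8\sqrt r)$. The square of this quantity is at least a constant times $sb^2/r$. By (4), condition (A3) holds for small $c$.

*Step 3: overlaps and the RE condition.* For two independent draws from the same pair, let $O_\iota=|S_\iota\cap S_\iota'|$. Given $j$ and the second draw, $O_1$ and $O_2$ are independent hypergeometric variables with means at most $2k^2/(\pi N)$. Their moment generating functions are bounded by the binomial ones (Hoeffding (1963)). Under this conditioning, therefore,

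$$\mathbb Ee^{4n'b^2O_\iota}\le e^\chi,\qquad \chi:=\frac{2k^2}{\pi N}\big(e^{4n'b^2}-1\big). \tag{8}$$

Since $q\ge k/(64\log p)$, our choice of $b$ gives

$$\chi^2/q\le Cp^{-1-\eta/3}\log^3p,\qquad\chi\to0. \tag{9}$$

We have $|w_\iota\cdot w_\iota'|\le b^2O_\iota$. By (8), Markov's inequality and a union bound, $|w_i\cdot w_{i'}|\le\log p/n$ for all distinct targets, with probability tending to one. Gershgorin's theorem then shows that the matrix $W$ with rows $w_i$ has $\|W\|_{(s)}^2\le\rho^2+s\log p/n\le2/C_0$.

The network has the form in Lemma 1 with $\Psi_2=0$. The nonzero blocks of $\Psi_1$ are $W$, $\gamma\Gamma U^\top$ and the filler, so $\|\Psi_1\|_{(s)}\le\sqrt{2/C_0}+2/100$. Lemma 1 with $\Pi=0$ gives (A2).

*Step 4: the likelihood.* Let $\mathcal E$ be the $n'\times2DN$ standard Gaussian matrix containing $\varepsilon_P^1,\dots,\varepsilon_P^{T-1}$. The observations of target $i$ at times $2,\dots,T$ form a vector $y_i\sim N(\mathcal Ew_i,I)$. The data are a function of $(\Gamma,\mathcal E,y_1,\dots,y_M)$ and of independent variables whose law is the same under both hypotheses. Given $(\Gamma,\mathcal E)$, the $y_i$ are independent and identically distributed. It therefore suffices to show that the two laws of $(\Gamma,\mathcal E,y)$ for a single target have $h^2=o(1/p)$.

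Under $Q$, let $\Gamma$, $\mathcal E$ and $y$ be independent with their actual marginal laws. Thus $\tilde y=y/\sqrt{1+\rho^2}$ is standard Gaussian. Put $v=w/\sqrt{1+\rho^2}$. By Mehler's formula, one observation $(x,\tilde y_t)$, where $x$ is a row of $\mathcal E$, contributes the factor

$$\sum_{j\ge0}\|v\|^j\,\mathrm{He}_j(\tilde y_t)\,\mathrm{He}_j(x\cdot v/\|v\|)$$

to $\ell_w$. Here the $\mathrm{He}_j$ are the orthonormal Hermite polynomials. Write $\bar u=w\cdot w'/(1+\rho^2)$. Orthogonality and a second use of Mehler's formula give

$$\mathbb E_Q[\ell_w\ell_{w'}\mid y]=(1-\bar u^2)^{-n'/2}\exp\Big(\frac{\bar u\|\tilde y\|^2}{1+\bar u}\Big),\qquad \mathbb E_Q\ell_w\ell_{w'}=(1-\bar u)^{-n'} . \tag{10}$$

The event $\|\tilde y\|^2\le2n'$ has probability at least $1-p^{-2}$. On it, the first expression in (10) is at most $e^{3n'|w\cdot w'|}$. Given such a $y$, the $L_{-,g}$ are independent, because they involve different pools. They have mean one and, by (8), variance at most $e^{2\chi}-1\le1/8$. Chebyshev's inequality gives

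$$Q\big(\max_gL_{-,g}<1/2\big)\le2^{-D}+p^{-2}\le2p^{-2}.$$

Now apply (6) conditionally on $\Gamma$, with $f(u)=(1-u/(1+\rho^2))^{-n'}$ and $u_\iota=w_\iota\cdot w_\iota'$, and then average over $\Gamma$.

If $j\ne j'$, changing the sign of column $j$ in the first pool negates $u_1$, fixes $u_2$, and preserves the law of $\Gamma$. Since $\Phi$ is odd in $u_1$, these terms contribute zero.

The case $j=j'$ has probability $1/q$. We have $|u_1|+|u_2|\le\rho^2\le1/2$, and $0<f''(u)\le2n'^2e^{3n'|u|}$ for $|u|\le1/2$. As $\Phi$ is a mixed second difference of $f$,

$$|\Phi(u_1,u_2)|\le8\prod_{\iota=1}^2n'|u_\iota|e^{3n'|u_\iota|}\le8\prod_{\iota=1}^2\big(e^{4n'b^2O_\iota}-1\big).$$

By (8), the conditional expectation of the right side is at most $8(e^\chi-1)^2\le32\chi^2$. Lemma 2 and (9) now give $h^2\le64D\chi^2/q+2p^{-2}=o(1/p)$. □

SBM require every nonzero coefficient to be large. The lower bound at the highest density survives this restriction, in a somewhat smaller range.

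**Corollary 1** *Assume (2), $s\le p^{1/4-\eta}$ and $n\ge s^2\log p$. There is a constant $c>0$ such that $\liminf R\ge1/2$ for $a^2\le c\log p/n$, even if the class is restricted to networks whose nonzero coefficients all have size at least $a$.*

*Proof* Repeat the construction with $q=1$ and $4n'b^2=\eta\log p$. Then $\chi^2\le Cp^{-1-4\eta/3}\log^2p$, so (9) still holds. Now $x(S,j)=\xi/4$, and the edges from pools to targets have size $b/4$. The edges at lag two have size at least $\gamma bk/(8\sqrt r)\gtrsim b$. The edges from hubs to pools and those of the filler have size $\gtrsim1/s\ge\sqrt{\log p/n}$. □

We add two remarks on these results, for $s\le p^{1/3-\eta}$.

1. For $m\le p$, the threshold is $a\asymp\sqrt{s\log p/n}$. This is the signal level assumed by SBM, and at this level the thresholded lasso already finds every strong edge. Having $p$ strong edges rather than one changes the threshold by at most a constant.
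2. For $m\asymp ps$, the threshold is $a\asymp\sqrt{\log p/n}$. This is the usual level for locating a single edge in an orthogonal design, although the task is only to find the last lag carrying order $ps$ edges.

## 4 Phase Transitions in the Number of Parents

### 4.1 Pooling Evidence across Genes

We next show that the restriction on $s$ in the optimality statement cannot simply be dropped.

**Theorem 3 (Pooled estimator)** *Assume (2), $m\ge p$ and $n\ge C_1p$, with $C_1$ sufficiently large. Put $\mu=p/s$ if $T=3$, and $\mu=p$ if $T\ge4$. If $\Delta/\sqrt\mu\to\infty$, there is a consistent order estimator based on least squares.*

*Proof* Fix a lag $l\ge2$. Let $v_i$ be the $i$th row of $A_l$, and $\hat v_i$ its estimate from the least squares regression of $X_i^T$ on $\mathcal X$. Given $\mathcal X$, the $\hat v_i$ are independent $N(v_i,V)$, where $V$ is the corresponding diagonal block of $(\mathcal X^\top\mathcal X)^{-1}$. With probability tending to one, $\mathcal X^\top\mathcal X\succeq n\Sigma/2$ (Davidson and Szarek (2001)). We condition on such an $\mathcal X$. Then $nV\preceq2\Omega$, where $\Omega$ is the same block of $\Sigma^{-1}$.

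By (A1) and (A2), each row of $A$ has norm at most $K^2$. Also, $\Sigma^{-1}=B^\top B$, where $B$ maps past observations to their innovations. Hence

$$\operatorname{tr}\Omega\le(T-1)(p+\|A\|_F^2)\le Cp.$$

Put $G=(I+nV/\mu)^{-1}$. We claim that, for a constant $c_1>0$,

$$v^\top Gv\ge c_1\|v\|^2\quad\text{for every $s$-sparse }v. \tag{11}$$

For $T\ge4$, this follows from the trace bound. For $T=3$, we have $l=2$ and $\Omega=I+A_1^\top A_1$. Therefore

$$3\,v^\top Gv\ge v^\top(I+A_1^\top A_1/\mu)^{-1}v=\min_u\big\{\|v-A_1^\top u\|^2+\mu\|u\|^2\big\}.$$

We bound this minimum by Maurey's sampling argument, as in Oliveira (2016). Given $u\ne0$, let $\hat u$ be the average of $s$ independent vectors, each equal to $\|u\|_1\operatorname{sgn}(u_j)e_j$ with probability $|u_j|/\|u\|_1$. For $u=0$, put $\hat u=0$. The vector with blocks $v$ and $-\hat u$ is $2s$-sparse, so it lies in the cone of its $s$ largest coordinates. Applying (A2) and averaging over $\hat u$,

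$$\frac{\|v\|^2}{K^2}\le\operatorname{Var}(v^\top X^1-u^\top X^2)+\frac{K^2\|u\|_1^2}{s}\le\|v-A_1^\top u\|^2+(1+K^2\mu)\|u\|^2 .$$

This proves (11) with $c_1=1/(6K^4)$.

Consider the statistic $\Xi_l=\sum_i\hat v_i^\top G\hat v_i-p\operatorname{tr}(GV)$. Its mean $\bar\Xi_l=\sum_iv_i^\top Gv_i$ is zero at an inactive lag, and at least $c_1ma^2$ at an active lag. Since $G$ and $V$ commute and $GV\preceq(\mu/n)I$,

$$\operatorname{Var}\Xi_l=2p\operatorname{tr}\big((GV)^2\big)+4\sum_iv_i^\top GVGv_i\le\frac{Cp^2\mu}{n^2}+\frac{4\mu}{n}\bar\Xi_l .$$

Let $\hat d$ be the largest $l\ge2$ with $\Xi_l>c_1ma^2/2$, or $1$ if there is none. We have $ma^2=p\Delta/n\gg p\sqrt\mu/n\ge\mu/n$, so Chebyshev's inequality gives consistency. □

### 4.2 The Effect of a Fourth Time Point

For $T=3$, Theorems 1–3 already match up to factors $p^{o(1)}$ when $n\gtrsim p$ and $m\ge p$. For $T\ge4$, a second layer of mediators can hide a stronger lag. The proof uses moment matching, a device going back at least to Lepski et al (1999).

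**Theorem 4 (Lower bound with four time points)** *Assume (2), $T\ge4$ and $n\ge p$. If $\Delta\le p^{-\eta}\min(s,\sqrt p)$, then $\liminf R\ge1/2$.*

*Proof* For $s\le p^{1/3}$, this follows from Theorem 2, so assume $s>p^{1/3}$. Take $d_0=2$ and $\delta=p^{-\eta/2}$, and fix an odd integer $j_0\ge\max(3,1/\eta)$. There are $\alpha_1,\dots,\alpha_{k_0}\in[-1,1]$, depending only on $j_0$, such that

$$\bar\alpha:=\sum_i\alpha_i>0,\qquad\sum_i\alpha_i^j=0\quad\text{for odd }3\le j\le j_0. \tag{12}$$

Indeed, the matrix $(x^j)$, indexed by $x=1,\dots,(j_0+1)/2$ and odd $j\le j_0$, is nonsingular by Vandermonde's formula. So there are integers $c_x$ with $\sum_xc_xx>0$ and $\sum_xc_xx^j=0$ for odd $3\le j\le j_0$. Take $|c_x|$ copies of $\operatorname{sgn}(c_x)x/j_0$.

*Step 1: the network.* Put $k=\lfloor s/(8k_0)\rfloor$, and let $N$ be the largest multiple of $k$ not exceeding $p/(8D)$. Each pool has two layers $F$ and $F^*$, with $N$ genes each. Let $Z$ be an average of $k$ cyclic shift matrices of size $N$ such that

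$$\|Z-\mathbf 1\mathbf 1^\top/N\|\le4\sqrt{\log p/k}.$$

Independent uniform shifts achieve this with positive probability, by Hoeffding's inequality applied to each Fourier eigenvalue. Note that $Z$ is doubly stochastic.

Take $r$ hubs, and let $z^t$ be their sum divided by $\sqrt r$. With $\gamma=1/(\sqrt s\log p)$ and $\phi=\sqrt s/\log p$, define

$$X_F^t=\gamma z^{t-1}\mathbf 1+\varepsilon_F^t,\qquad X_{F^*}^t=\phi Z(X_F^{t-1}-\gamma z^{t-2}\mathbf 1)+\varepsilon_{F^*}^t=\phi Z\varepsilon_F^{t-1}+\varepsilon_{F^*}^t .$$

Put $\bar n=9nT$ and define $b$ by $\bar nb^2=\delta\min(1,\sqrt N/k)$. Split $\{1,\dots,N\}$ into $k$ strata of equal size. Form a random vector $\theta$ by drawing $k_0$ independent uniform positions in each stratum, and adding $b\alpha_1,\dots,b\alpha_{k_0}$ at those positions. Then $\mathbf 1^\top\theta=bk\bar\alpha$ always, and $\mathbb E\theta$ is a constant vector.

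Let $\theta^*$ be an independent copy of $\theta$. A pool contributes to a target the term

$$\theta^\top(X_F^{t-2}-\gamma z^{t-3}\mathbf 1)-\phi^{-1}\theta^{*\top}X_{F^*}^{t-1}=x_F^\top\varepsilon_F^{t-2}+x_*^\top\varepsilon_{F^*}^{t-1},$$

where $x_F=\theta-Z^\top\theta^*$ and $x_*=-\theta^*/\phi$. In (5), let $w_1$ and $w_2$ be independent copies of $x=(x_F,x_*)$, placed in the two pools.

All in-degrees are at most $4k_0k+r\le s$. The terms at lag three cancel under $\mathrm H_-$. Under $\mathrm H_+$, each target has $r$ edges at lag three, of size $2\gamma bk\bar\alpha/\sqrt r$. The square of this size is at least $c\,\delta\min(s,\sqrt p)/(nr\log^3p)$. By (4), it exceeds $a^2$ for large $p$. Thus (A1) and (A3) hold.

*Step 2: inner products.* Let $x'$ be an independent copy of $x$, and put

$$Y=\bar n\,x\cdot x'=\bar n\,\theta\cdot x_F'-\bar n\,\theta^*\cdot(Zx_F'+x_*'/\phi).$$

Condition on $x'$. The two vectors multiplying $\theta$ and $\theta^*$ have entries $O(b)$ and squared norms $O(b^2k)$. Hence $Y$ is a sum of $2k_0k$ independent terms. Each is bounded by $C\bar nb^2\le C\delta$, and their total variance is at most $C\bar n^2b^4k^2/N\le C\delta^2$.

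Since $\mathbb Ex_F=0$ and $\mathbf 1^\top x_*'$ is fixed, the conditional mean of $Y$ is the constant

$$\kappa=\frac{\bar n(bk\bar\alpha)^2}{\phi^2N}\le\frac{C\delta\log^2p}{\sqrt N}.$$

The Bernstein bound on moment generating functions now gives

$$\mathbb Ee^{|Y-\kappa|/\delta}\le C,\qquad\mathbb Ee^{|Y|/\delta}\le C. \tag{13}$$

The $j$th conditional cumulant of $Y$ contains the factor $\sum_i\alpha_i^j$. By (12), all odd moments of $Y-\kappa$ up to order $j_0$ vanish. Taylor expansion and (13) give

$$|\mathbb E\sinh(Y-\kappa)|\le C\delta^{j_0+1}\le C\delta p^{-1/2}.$$

The addition formula for $\sinh$ then yields

$$|\mathbb E\sinh Y|\le C(\delta p^{-1/2}+\kappa)\le C\delta p^{-1/2}\log^3p. \tag{14}$$

*Step 3: the RE condition.* By (13) and a union bound, with probability tending to one, $|w_i\cdot w_{i'}|\le C\delta\log p/n$ for all distinct targets. Also, $\|w_i\|^2\le Cb^2k$. Gershgorin's theorem gives $\|W\|_{(s)}^2\le C\delta$.

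Let $\Pi$ average within each layer $F$ and vanish elsewhere, so that $\|\Pi\|_{(s)}\le\sqrt{s/N}\to0$. In Lemma 1, the block from the hubs to the layers $F$ contributes $\gamma\sqrt s\to0$. The blocks from $F$ to $F^*$ contribute $\phi\|Z-\mathbf 1\mathbf 1^\top/N\|\to0$. The filler contributes $2/100$. Finally, the rows of $\phi Z$ have norm at most $\phi\|Z-\mathbf 1\mathbf 1^\top/N\|+\phi/\sqrt N\to0$. Hence (A2) holds.

*Step 4: the likelihood.* As before, the targets satisfy $y_i\sim N(\mathcal Ew_i,I)$. The rows of $\mathcal E$ now contain the variables $(\varepsilon_F^{t-2},\varepsilon_{F^*}^{t-1})$ of all pools, for $t=2,\dots,T$. Apart from zeros, $\mathcal E$ consists of two standard Gaussian blocks, each with at most $nT$ rows and $p\le n$ columns. So $\|\mathcal E\|^2\le\bar n$ with probability tending to one.

On this event, $y_i$ can be simulated from $y_i^\circ\sim N(\sqrt{\bar n}\,w_i,I)$: add independent $N(0,I-\mathcal E\mathcal E^\top/\bar n)$ noise to $\mathcal Ey_i^\circ/\sqrt{\bar n}$. It therefore suffices to show that the two laws of one $y_i^\circ$ have $h^2=o(1/p)$.

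Take $Q=N(0,I)$, so that $f(u)=e^{\bar nu}$. Since the two pools are independent, (6) and (14) give

$$\mathbb E_Q(L_{+,g}-L_{-,g})^2=4(\mathbb E\sinh Y)^2\le C\delta^2\log^6p/p .$$

Under $Q$, the $L_{-,g}$ are independent with mean one. By (13) and Jensen's inequality, their second moments are at most $(\mathbb Ee^{|Y|})^2\le C^{2\delta}\to1$. Chebyshev's inequality and Lemma 2 give $h^2\le CD\delta^2\log^6p/p+2^{-D}=o(1/p)$. □

**Corollary 2** *Assume (2), $m\ge p$ and $n\ge C_1p$. Put*

$$\Delta^*=\begin{cases}\min(s,\sqrt{p/s}),&T=3,\\ \min(s,\sqrt p),&T\ge4.\end{cases}$$

*Then $R\to0$ if $nma^2/p\ge p^\eta\Delta^*$, and $\liminf R\ge1/2$ if $nma^2/p\le p^{-\eta}\Delta^*$.*

*Proof* For the first claim, use Theorem 1 when $\Delta^*=s$, and Theorem 3 otherwise. For the second, use Theorem 4 when $T\ge4$. When $T=3$, use Theorem 2 and the inequality $\log(1+x)\ge\min(1,x)/2$. □

## 5 Discussion

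Under the RE condition, the density of a lag helps only after it exceeds about one strong edge per gene. For $s\le p^{1/3-\eta}$, the adaptively thresholded lasso extracts all of this benefit, up to a constant, once its threshold and edge cutoff are matched to $a$ and $m$. When $n\gtrsim p$ and $m\ge p$, its rate can be improved by a power of $p$ precisely when $s$ exceeds $p^{1/3}$ (for $T=3$) or $p^{1/2}$ (for $T\ge4$) by a power of $p$.

Our lower bounds rely on hubs of large out-degree and on exact cancellation along feed-forward loops. The resulting covariance matrices satisfy (A2), and by the proof of Theorem 1 their designs satisfy the sample RE condition with high probability. Their smallest eigenvalues, however, tend to zero. The results therefore do not exclude better rates under a bound on out-degrees, or under a lower bound on the whole spectrum of $\Sigma$.

Several questions remain open. For $s>p^{1/3-\eta}$, we have matched the exponents in general only when $n\gtrsim p$ and $m\ge p$, and we have not determined the logarithmic factors. We have also kept $T$ fixed and tuned the estimators using $a$ and $m$; growing $T$ and adaptation to these quantities are not treated here.
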